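# Information-theoretic thresholds for quantum advantage in learning from noisy experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learning (ML) model that stores the outputs of an experiment in a quantum memory can need exponentially fewer runs than one that measures each output immediately. We determine when this advantage survives noise. Each of the $n$ sites of the output passes through a fixed channel, possibly different for the two models, before it can be protected. We prove a dichotomy. If some ensemble delivers more Holevo information to the quantum model than accessible information to the classical model, then some prediction problem takes $\mathcal O(1)$ runs quantumly and $2^{\Omega(n)}$ runs classically. Otherwise the advantage on any finite class $\mathcal F$ of states is at most a factor $\mathcal O(\log|\mathcal F|)$. When both models face the same noise there is no threshold: two runs outperform exponentially many for every finite-dimensional channel with two noncommuting outputs, even an entanglement-breaking one. For classical light we find the exact threshold: a memory with efficiency $\eta$ and $\nu$ added thermal photons has an exponential advantage over ideal detectors if and only if $\eta^2>\nu(\nu+1)$. Under heralded loss at any rate below one, Bell measurements attain an exponential advantage in polynomial time.

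## I. Introduction

Huang, Kueng and Preskill [1] compared classical and quantum ML by counting the experiments each needs. They found no large advantage for average-case prediction and an exponential one for worst-case prediction. Further separations [2, 3] and a demonstration on a quantum processor [4] followed.

These separations are fragile. The hard states in [1] are $(I+P)/2^n$ for an unknown Pauli operator $P$, and constant noise on each qubit makes their signal exponentially small. Cotler, Gong and Kannan [5] showed that one layer of local noise makes two-copy protocols for this task, and for purity testing, exponentially expensive. They recovered an advantage for sources with a built-in quantum error-correcting code. Fault tolerance can confine the damage to a single noisy layer between experiment and processor [6], but it cannot remove that layer.

We therefore ask: *for which noise does any exponential advantage remain?* One might expect the advantage to end when the noise loses its quantum capacity, or when it breaks entanglement. We show that neither guess is right.

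Our first main result answers the question for all independent, identically distributed noise. The deciding comparison is between the Holevo information that reaches the quantum model and the accessible information that reaches the classical model. Any excess of the first over the second can be amplified to a separation of $\mathcal O(1)$ versus $2^{\Omega(n)}$ runs. Without an excess, classical ML simulates quantum ML with small overhead. In particular, if both models suffer the same depolarizing noise, an exponential advantage exists at every noise rate short of complete depolarization. The source only has to emit randomly chosen product states.

Our second main result concerns a harsher comparison, in which only the quantum model suffers noise. This is the situation when a signal can be either detected directly or transduced into a memory. We obtain the exact threshold for classical light and bracket the threshold for qubits. We also give a polynomial-time protocol that tolerates any amount of heralded loss.

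## II. Machine learning settings

Each run of the experiment outputs an unknown state $\rho$ of $n$ sites, drawn from a known class $\mathcal F$. A site may be a qubit, a register or a bosonic mode. The goal is to predict

$$f_\rho(x)=\operatorname{tr}(O_x\rho),\qquad x=1,\dots,M,$$

for known observables with $\|O_x\|\le1$. A model *has error* $\epsilon\le 1$ if, for every $\rho\in\mathcal F$, with probability at least $2/3$ its output $h$ satisfies $\max_x|h(x)-f_\rho(x)|\le\epsilon$.

The noise is given by two known single-site channels $\mathcal N_{\rm C}$ and $\mathcal N_{\rm Q}$, the *interfaces*. We write $\rho^{\rm C}=\mathcal N_{\rm C}^{\otimes n}(\rho)$ and $\rho^{\rm Q}=\mathcal N_{\rm Q}^{\otimes n}(\rho)$. No encoding is possible before the interface, and operations after it are ideal. As in [1], we count runs and ignore computation time, except in Section V. Logarithms are natural.

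*a. Classical (C) ML:* The model receives $N_{\rm C}$ copies of $\rho^{\rm C}$ one at a time. It measures each copy with an arbitrary $n$-site POVM, which may depend on earlier outcomes, and keeps only the outcome.

*b. Quantum (Q) ML:* The model stores $N_{\rm Q}$ copies of $\rho^{\rm Q}$ and obtains $h$ from an arbitrary joint measurement.

*c. Exponential advantage:* The interfaces *admit an exponential advantage* if, for every large $n$, there is a problem with $|\mathcal F|=M=2^{\mathcal O(n)}$ such that

- a quantum model has error $o(1)$ with $N_{\rm Q}=\mathcal O(1)$, and
- every classical model with error $1/3$ needs $N_{\rm C}=2^{\Omega(n)}$.

The constants may depend on the interfaces. This is stronger than an exponential ratio between two exponential costs.

## III. A criterion for exponential advantage

Let $\{p_z,\tau_z\}$ be a finite ensemble of $k$-site states with average $\bar\tau$. Define

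$$\chi_{\rm Q}=\sum_zp_z\,D(\tau_z^{\rm Q}\|\bar\tau^{\rm Q}),\qquad I_{\rm C}=\sup_{\{F_y\}}I(z:y).$$

Here $D$ is the relative entropy, and $y$ is the outcome of a finite POVM $\{F_y\}$ on $\tau_z^{\rm C}$. We define $\chi_{\rm C}$ in the same way as $\chi_{\rm Q}$. The interfaces have an *information gap* if $\chi_{\rm Q}>I_{\rm C}$ for some $k$ and some ensemble.

**Theorem 1.** *Fix any two interfaces.*

*(a) If they have an information gap, they admit an exponential advantage. The states of the problem are mixtures of tensor products of the $\tau_z$.*

*(b) If they have no information gap, then for every problem with a finite class $\mathcal F$, any quantum model can be replaced by a classical model with the same error and $N_{\rm C}=\mathcal O(N_{\rm Q}\log|\mathcal F|)$. The constant is universal.*

*Proof sketch.* The hard states of [1] are mixtures of product states whose signs obey one parity check. For (a), we replace this check by a random code of rate $R$, with $I_{\rm C}<R<\chi_{\rm Q}$. The unknown object is the code, and each run emits the product state labelled by a random codeword.

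Since $R<\chi_{\rm Q}$, the noisy state lies in an exponentially small part of the typical subspace, and a few stored copies identify the code. Since $R>I_{\rm C}$, the randomness of the codeword swamps whatever a measurement chosen without knowledge of the code can extract. We prove this for all POVMs at once, which also covers adaptive strategies.

For (b), the classical model repeatedly performs a nearly most informative measurement for its current posterior. It can gain at most $\log|\mathcal F|$ information in total, so the accessible information of the posterior soon becomes small. Without a gap, the Holevo information is then small too. The model can now simulate the quantum model on the posterior mean. Appendix B gives the full proof. ∎

For experiments described by $\mathrm{poly}(n)$ bits, the largest advantage is thus either polynomial or exponential. The first consequence concerns noise that belongs to the experiment itself, and so affects both models.

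**Theorem 2.** *Let $\mathcal N_{\rm C}=\mathcal N_{\rm Q}=\mathcal N$ be finite-dimensional. If $\mathcal N$ has two noncommuting outputs, it admits an exponential advantage with $N_{\rm Q}=2$. Otherwise classical ML reproduces every quantum model with $N_{\rm C}=N_{\rm Q}$.*

*Proof.* In finite dimension, the accessible information of an ensemble of noncommuting states is strictly less than its Holevo information [7]. Hence $\chi_{\rm Q}=\chi_{\rm C}>I_{\rm C}$, and Proposition 1 in Appendix B applies with two copies. If all outputs commute, they are diagonal in one basis, and measuring each site in that basis loses nothing. ∎

For example, let $\mathcal D_\lambda(X)=\lambda X+(1-\lambda)\operatorname{tr}(X)I/2$. Mixtures of strings of $|0\rangle$ and $|+\rangle$ give an exponential advantage for every $\lambda>0$, although $\mathcal D_\lambda$ breaks entanglement for $\lambda\le1/3$.

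## IV. Noise thresholds

A noiseless classical model can simulate any entanglement-breaking interface. If only the quantum model is noisy, a threshold must therefore appear.

We first consider *classical light*, meaning arbitrary mixtures of multimode coherent states. For $0<\eta\le1$ and $\nu\ge0$, let $\mathcal G_{\eta,\nu}$ be the Gaussian channel that sends $|\alpha\rangle$ to a thermal state of $\nu$ photons displaced by $\sqrt\eta\,\alpha$.

**Theorem 3.** *Let the interfaces be $\mathcal G_{\eta_{\rm C},\nu_{\rm C}}$ and $\mathcal G_{\eta_{\rm Q},\nu_{\rm Q}}$, and set*

$$v_{\rm C}=\frac{\nu_{\rm C}+1}{\eta_{\rm C}},\qquad v_{\rm Q}=\frac{\sqrt{\nu_{\rm Q}(\nu_{\rm Q}+1)}}{\eta_{\rm Q}}.$$

*If $v_{\rm Q}<v_{\rm C}$, there is an exponential advantage on classical light.*

*If $v_{\rm Q}\ge v_{\rm C}$, then on every class of classical states, finite or not, a quantum model with error $\epsilon$ can be replaced by heterodyne detection with error $2\epsilon$ and $N_{\rm C}=\mathcal O(N_{\rm Q}\log(2M/\epsilon))$.*

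Against ideal detectors the condition is $\eta^2>\nu(\nu+1)$. Pure loss never removes the advantage, although the quantum capacity vanishes for $\eta\le1/2$. Thermal noise removes it before entanglement is broken. At $\eta=0.1$, the advantage ends at $\nu\approx0.0099$, while entanglement survives up to $\nu=0.1$.

The converse rests on an exact operator identity, Eq. (9). It shows that for $v_{\rm Q}\ge v_{\rm C}$, heterodyne data give an unbiased estimator of *every* bounded observable of the quantum memory. Its variance is no larger than that of measuring the observable directly.

**Theorem 4.** *Let $\mathcal N_{\rm C}$ be the identity and $\mathcal N_{\rm Q}=\mathcal D_\lambda$ with $0\le\lambda\le1$. If $\lambda>1/\sqrt3$, there is an exponential advantage. If $\lambda\le(\sqrt{13}-1)/6$, then on every class of states, a quantum model with error $\epsilon$ can be replaced by random single-qubit Pauli measurements with error $2\epsilon$ and $N_{\rm C}=\mathcal O(N_{\rm Q}\log(2M/\epsilon))$.*

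The qubit threshold thus lies between $0.434$ and $0.578$. This is strictly above the entanglement-breaking point $1/3$. It is also strictly inside the range $\lambda\le2/3$, where no-cloning forces zero quantum capacity. Both theorems are proved in Appendix C.

The simulations in Theorems 1, 3 and 4 never use linearity of $f_\rho$ in $\rho$. They apply to any targets with values in $[-1,1]$.

## V. An efficient protocol under loss

Random codes need not be efficiently decodable. For heralded loss, the task and the measurement of [1] already suffice once the hard states are changed. A site is now a register of $k$ qubits, such as one photon in $2^k$ modes. It reaches the quantum model with probability $\eta$ and is otherwise replaced by a flag.

**Theorem 5.** *For every $\eta>0$ there are $k=\mathcal O(\log(2/\eta))$ and, for all large $n$, a class of mixed stabilizer states on $n$ registers with the following properties.*

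*A quantum model subject to loss predicts all $4^{kn}$ Pauli expectation values exactly, with probability at least $2/3$, from $\mathcal O(kn/\eta^2)$ runs. It uses two-copy Bell measurements, Pauli measurements and $\mathrm{poly}(n)$ time for learning and for each prediction.*

*Every lossless classical model with error $1/3$ needs $2^{\Omega(n)}$ runs.*

The proof is in Appendix D.

## VI. Conclusion and outlook

Exponential advantage in learning does not require a channel that can carry quantum information. It requires a gap between Holevo and accessible information, and such a gap survives very strong noise. Theorem 3 turns this into a specification for transducers that collect classical light.

Our positive results establish the existence of hard problems adapted to the noise. They do not rescue every noiseless separation, and their exponents may be small. We have not determined the exact qubit threshold, the threshold for nonclassical light, or whether Theorem 2 can be achieved in polynomial time. Experiments that accept coherent inputs are also outside our setting.

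# Appendix

**Roadmap:** Appendix A discusses earlier work. Appendix B proves Theorem 1, Appendix C proves Theorems 3 and 4, and Appendix D proves Theorem 5.

## Appendix A: Related works

*a. Learning with noise:* Polynomial separations with noisy operations appear in [5, 8]. Ref. [5] also obtains an exponential separation for sources protected by a holographic code. Chen et al. [9] show that an advantage in learning a quantum process survives any memory loss short of total, so persistence beyond zero quantum capacity has been observed before. Ref. [10] studies noisy constant-depth sources and excludes superpolynomial advantage in one dimension. These works concern particular tasks, sources or noise. Theorem 1 fixes arbitrary interfaces and ranges over all prediction problems on finite classes of states.

*b. Locking and wiretap channels:* The separation of accessible from Holevo information underlies information locking [11]. The difference between a receiver's Holevo information and an eavesdropper's accessible information appears in the upper bound on the weak locking capacity in [12]. Winter [13] showed that this capacity can be positive when both parties receive the same state. Choosing a code rate between two informations is the standard wiretap idea [14]. In our setting the secret is reused in exponentially many adaptive measurements, and the quantum model must recover it without any key.

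*c. Techniques:* We use soft covering with Rényi exponents, as in [15], and a measured form of Sibson's information [16]. The posterior argument for Theorem 1(b) follows a classical pattern [17]. For classical channels, the link between mutual information and $\chi^2$ comparisons is studied in [18]. Our estimators are classical shadows [19] and ordered operators of Cahill and Glauber [20]. Appendix D builds on Bell sampling [1, 21].

## Appendix B: Proof of Theorem 1

Part (a) follows from a more precise statement.

**Proposition 1.** *Suppose an ensemble has $\chi_{\rm Q}>I_{\rm C}$, and let $t$ be a positive integer with $t(\chi_{\rm Q}-I_{\rm C})>\chi_{\rm C}-I_{\rm C}$. Then there is an exponential advantage with $N_{\rm Q}=t$.*

We use four standard inequalities.

- **(T1)** [23] Given operators $0\le B_a\le I$, there is a POVM that, on any state $\omega$, fails to output $a$ with probability at most $2\operatorname{tr}((I-B_a)\omega)+4\sum_{b\ne a}\operatorname{tr}(B_b\omega)$.
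- **(T2)** [24] Independent centered real variables satisfy $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$ for $1\le q\le2$.
- **(T3)** (Symmetrization and contraction [25].) For independent $X_a$, independent uniform signs $\varepsilon_a$ and a bounded family of real functions $\ell$,
$$\mathbb E\sup_\ell\sum_a\big(|\ell(X_a)|-\mathbb E|\ell(X_a)|\big)\le2\,\mathbb E\sup_\ell\sum_a\varepsilon_a\ell(X_a).$$
- **(T4)** [26] For $m$ independent centered Hermitian $d\times d$ matrices with $\|X_j\|\le L$ and $\|\mathbb EX_j^2\|\le L$,
$$\mathbb E\Big\|\sum_jX_j\Big\|\le\sqrt{2mL\log 2d}+\tfrac13L\log2d.$$

### 1. Learning problem formulation

Treat each block of $k$ sites as one site. Fewer than $k$ sites are left over, and we put them in a fixed state. Assume all $p_z>0$.

We may also assume that the states $\tau_z^{\rm Q}$ and $\tau_z^{\rm C}$ live in finite dimension. For a fixed alphabet, Holevo and accessible information are uniformly continuous in trace norm, independently of the dimension [22]. The strict inequalities in Proposition 1 therefore survive small perturbations.

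On the quantum side, append to $\mathcal N_{\rm Q}$ a channel that truncates to a large finite dimension. On the classical side, write $\tau_z^{\rm C}=(1-\xi)\omega_z+\xi\omega'_z$ with $\omega_z$ of finite rank and $\xi$ small. Give the classical model $(1-\xi)\omega_z\oplus\xi|z\rangle\langle z|$ instead. A single channel recovers $\tau_z^{\rm C}$ from this state for every $z$, so the change only helps that model.

Choose $R$ slightly above $I_{\rm C}$, and then $\mu,\delta>0$ with

$$\chi_{\rm C}+2\delta-R<\mu<t(\chi_{\rm Q}-2\delta-R).\tag{1}$$

Put $K=\lceil e^{nR}\rceil$ and $M=\lceil e^{n\mu}\rceil$. For a word $w=(z_1,\dots,z_n)$, let $\tau_w=\bigotimes_i\tau_{z_i}$. Draw independent words $w_{aj}\sim p^{\otimes n}$ and set

$$\rho_a=\frac1K\sum_{j=1}^K\tau_{w_{aj}}\quad(a=1,\dots,2M),\qquad\bar\rho=\bar\tau^{\otimes n}.$$

Half of these states will form $\mathcal F$. The next lemma holds on either side, so we omit the superscript.

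**Lemma 1 (Typical subspaces).** *There are operators $0\le T_w\le I$ and $\tilde\tau_w\ge0$ with*

$$\mathbb E_w\operatorname{tr}((I-T_w)\tau_w)\le e^{-\Omega(n)},\qquad\operatorname{tr}(T_w\bar\rho)\le e^{-n(\chi-2\delta)},$$

$$\mathbb E_w\|\tau_w-\tilde\tau_w\|_1\le e^{-\Omega(n)},\qquad\tilde\tau_w\le e^{n(\chi+2\delta)}\bar\rho,\qquad\mathbb E_w\tilde\tau_w\le\bar\rho.$$

*Proof.* Let $H_0=S(\bar\tau)$ and $H_1=\mathbb E_zS(\tau_z)$, where $S$ is the von Neumann entropy, so that $\chi=H_0-H_1$. Let $\Pi$ project onto the eigenvalues of $\bar\rho$ in $[e^{-n(H_0+\delta)},e^{-n(H_0-\delta)}]$. Define $\Pi_w$ likewise from $\tau_w$ and $H_1$. Hoeffding's inequality shows that $\mathbb E_w\operatorname{tr}(\Pi\tau_w)$ and $\mathbb E_w\operatorname{tr}(\Pi_w\tau_w)$ are at least $1-e^{-\Omega(n)}$.

Take $T_w=\Pi\Pi_w\Pi$ and $\tilde\tau_w=\Pi\Pi_w\tau_w\Pi$. The two error bounds follow from the gentle measurement lemma. The others follow from $\operatorname{tr}\Pi_w\le e^{n(H_1+\delta)}$, the eigenvalue ranges, and $\mathbb E_w\tilde\tau_w\le\Pi\bar\rho\Pi\le\bar\rho$. ∎

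### 2. Upper bound for quantum ML

All states in this subsection carry the superscript Q. Let $S_a=\sum_jT_{w_{aj}}$, and let $B_a$ project onto the eigenvalues of $S_a$ that are at least $1/n$. Since $B_a\le nS_a$,

$$\operatorname{tr}(B_a\bar\rho)\le\beta:=nKe^{-n(\chi_{\rm Q}-2\delta)}.$$

For $w=w_{aj}$ we have $T_w^2\le S_a$, so $\|(I-B_a)T_w\|\le n^{-1/2}$. Inserting $I=T_w+(I-T_w)$ gives

$$\|(I-B_a)\tau_w^{1/2}\|_2\le n^{-1/2}+\sqrt{\operatorname{tr}((I-T_w)\tau_w)}.$$

Hence $\mathbb E\operatorname{tr}((I-B_a)\tau_{w_{aj}})=o(1)$.

Let $\rho_a^{(t)}$ be the average of $\tau_{w_{aj_1}}\otimes\dots\otimes\tau_{w_{aj_t}}$ over *distinct* indices $j_1,\dots,j_t$. Its trace distance from $\rho_a^{\otimes t}$ is at most $t^2/K$. Its expectation is $\bar\rho^{\otimes t}$, and it is independent of $B_b$ for $b\ne a$. Therefore

$$e_a:=\operatorname{tr}\big((I-B_a^{\otimes t})\rho_a^{(t)}\big)+\sum_{b\ne a}\operatorname{tr}\big(B_b^{\otimes t}\rho_a^{(t)}\big)$$

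satisfies

$$\mathbb E\,e_a\le o(1)+2M\beta^t=o(1),\tag{2}$$

by the right inequality in (1).

### 3. Lower bound for classical ML

All states in this subsection carry the superscript C, and we work on the support of $\bar\rho$. The first step encodes the accessible information in a single operator whose tensor powers control all measurements.

**Lemma 2.** *There are $q\in(1,2]$ and $W\ge0$ with $\operatorname{tr}W<e^{R(1-1/q)}$ such that, for all $n$ and all $F\ge0$,*

$$\big(\mathbb E_w[\operatorname{tr}(F\tau_w)]^q\big)^{1/q}\le\operatorname{tr}(FW^{\otimes n}).\tag{3}$$

*Proof.* Write $q=1+s$, and let $\Phi(F)$ be the left side of (3) for $n=1$. Given a POVM, draw $y$ with probability $\operatorname{tr}(F_y\bar\tau)$ and, independently, $z\sim p$. The ratio $\Lambda=\operatorname{tr}(F_y\tau_z)/\operatorname{tr}(F_y\bar\tau)$ lies in $[0,1/\min_zp_z]$. It has $\mathbb E\Lambda=1$ and $\mathbb E\Lambda\log\Lambda\le I_{\rm C}$.

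Taylor's theorem gives $\Lambda^{1+s}\le\Lambda+s\Lambda\log\Lambda+Cs^2$ for $0\le s\le1$, with $C$ depending only on $p$. By Jensen's inequality,

$$\sum_y\Phi(F_y)\le(\mathbb E\Lambda^q)^{1/q}\le e^{(1-1/q)(I_{\rm C}+Cs)}=:\Sigma.$$

Fix $s>0$ with $I_{\rm C}+Cs<R$.

Let $U$ be the set of vectors $u\ge0$ with $\mathbb E_zu_z^{q/(q-1)}\le1$, and put $A_u=\mathbb E_zu_z\tau_z$. Hölder duality gives $\Phi(F)=\max_{u\in U}\operatorname{tr}(FA_u)$. For each finite $U'\subset U$, semidefinite programming duality, with a strictly feasible minimization, gives

$$\min\{\operatorname{tr}W:W\ge A_u\ \forall u\in U'\}=\max_{\text{POVM}}\sum_{u\in U'}\operatorname{tr}(F_uA_u)\le\Sigma.$$

By compactness, a single $W\ge0$ with $\operatorname{tr}W\le\Sigma$ dominates every $A_u$. This proves (3) for $n=1$.

For $X\ge0$ on the remaining sites, $\operatorname{tr}(F(\tau_z\otimes X))=\operatorname{tr}(F_X\tau_z)$ for some $F_X\ge0$. We can therefore average over $z_1,\dots,z_n$ in turn, replacing one factor by $W$ each time. ∎

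Let $\Delta_a=\rho_a-\bar\rho$. For a fixed $F\ge0$, (T2) and (3) give

$$\mathbb E|\operatorname{tr}(F\Delta_a)|\le4K^{1/q-1}\operatorname{tr}(FW^{\otimes n}).\tag{4}$$

The classical model knows the list of codes and may tailor its measurements to that list. We thus need a bound that is uniform in the POVM.

**Lemma 3.** *The quantity*

$$\gamma=\sup_{\{F_y\}}\frac1{2M}\sum_a\sum_y|\operatorname{tr}(F_y\Delta_a)|$$

*satisfies $\mathbb E\gamma\le e^{-\Omega(n)}$.*

*Proof.* Write $\Delta_a=\tilde\Delta_a+\Xi_a$, where

$$\tilde\Delta_a=\frac1K\sum_j\big(\tilde\tau_{w_{aj}}-\mathbb E_w\tilde\tau_w\big).$$

Lemma 1 gives $\mathbb E\|\Xi_a\|_1\le e^{-\Omega(n)}$. By (4),

$$\mathbb E|\operatorname{tr}(F\tilde\Delta_a)|\le\operatorname{tr}(FG),\qquad G=4K^{1/q-1}W^{\otimes n}+\mathbb E|\Xi_1|.$$

Lemma 2 gives $\operatorname{tr}G\le e^{-\Omega(n)}$. Define

$$Z=\sup_{F\ge0,\ \operatorname{tr}(F\bar\rho)\le1}\ \frac1{2M}\sum_a\Big(|\operatorname{tr}(F\tilde\Delta_a)|-\mathbb E|\operatorname{tr}(F\tilde\Delta_a)|\Big).$$

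Applying this definition to each $F_y/\operatorname{tr}(F_y\bar\rho)$ and summing over $y$ yields

$$\gamma\le\operatorname{tr}G+Z+\frac1{2M}\sum_a\|\Xi_a\|_1.$$

By (T3),

$$\mathbb EZ\le2\,\mathbb E\Big\|\frac1{2M}\sum_a\varepsilon_a\,\bar\rho^{-1/2}\tilde\Delta_a\bar\rho^{-1/2}\Big\|.$$

Condition on the signs. The matrix inside the norm is then an average of $2MK$ independent terms $\pm(Y-\mathbb EY)$, with $Y=\bar\rho^{-1/2}\tilde\tau_w\bar\rho^{-1/2}$. Lemma 1 gives $0\le Y\le L:=e^{n(\chi_{\rm C}+2\delta)}$ and $\mathbb EY\le I$, so $\mathbb EY^2\le L$. The dimension is $e^{\mathcal O(n)}$, and (T4) gives

$$\mathbb EZ=\mathcal O\left(\sqrt{\frac{nL}{MK}}+\frac{nL}{MK}\right).$$

This is exponentially small by the left inequality in (1). ∎

**Lemma 4 (Adaptive measurements).** *Let $a$ be random in a finite set, and suppose $\mathbb E_a\sum_y|\operatorname{tr}(F_y(\omega_a-\omega_0))|\le\gamma$ for every finite POVM. Then the outputs of any $N$-run classical model on $\omega_a$ and on $\omega_0$ have average total variation distance at most $N\gamma$.*

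*Proof.* The hypothesis extends to all POVMs, because finitely many total variation distances are attained on one finite partition of the outcomes. Let hybrid $j$ supply $\omega_0$ in the first $j$ runs and $\omega_a$ afterwards. Consecutive hybrids differ in one run. The POVM for that run is chosen from a history independent of $a$, so their average distance is at most $\gamma$. Summing over $j$ proves the claim. ∎

### 4. Combining the upper and lower bound

By (2), Lemma 3 and Markov's inequality, we can fix the words so that the average of the $e_a$ is $o(1)$ and $\gamma\le e^{-\Omega(n)}$. Let $\mathcal F$ consist of the $M$ states with smallest $e_a$. Each of them has $e_a=o(1)$, and restricting the average to them at most doubles $\gamma$.

Index the inputs $x$ by the same $M$ labels, and put $O_x=(\mathcal N_{\rm Q}^{\otimes n})^\dagger(B_x)$. Then

$$\big|f_{\rho_a}(x)^t-\delta_{ax}\big|\le e_a+t^2/K,$$

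so $f_{\rho_a}(x)=\delta_{ax}+o(1)$ uniformly.

By (T1), applied to the operators $B_a^{\otimes t}$, a quantum model identifies $a$ from $t$ copies with failure probability at most $4e_a+t^2/K=o(1)$. It then outputs $h(x)=\delta_{ax}$.

A classical model with error $1/3$ identifies $a$ as the maximizer of $h$. On input $\bar\rho^{\rm C}$ it would guess a uniformly random label with probability $1/M$. Lemma 4 gives $2/3\le1/M+2\gamma N_{\rm C}$, so $N_{\rm C}=2^{\Omega(n)}$. This proves Proposition 1. ∎

### 5. Classical simulation without an information gap

We now prove part (b). Fix a prior on $\mathcal F$ and draw $\rho$ from it. Let $\pi_j$ be the posterior after $j$ runs and $\sigma_j$ its mean. In run $j+1$, use a POVM that attains at least half of $I_{\rm C}(\pi_j)$. There is no gap, so $\chi_{\rm Q}(\pi_j)\le I_{\rm C}(\pi_j)$. The chain rule gives

$$\sum_{j=0}^{T-1}\mathbb E\,D(\rho^{\rm Q}\|\sigma_j^{\rm Q})=\sum_{j=0}^{T-1}\mathbb E\,\chi_{\rm Q}(\pi_j)\le2I(\rho:y_1,\dots,y_T)\le2\log|\mathcal F|.$$

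Choose $j$ uniformly, and classically sample the output of the quantum model on the known state $(\sigma_j^{\rm Q})^{\otimes N_{\rm Q}}$. By the inequalities of Pinsker and Jensen, the expected trace distance between this state and $(\rho^{\rm Q})^{\otimes N_{\rm Q}}$ is at most $\sqrt{N_{\rm Q}\log|\mathcal F|/T}$. For $T=\lceil900N_{\rm Q}\log|\mathcal F|\rceil$, the average success probability is at least $2/3-1/30>0.6$.

This holds for every prior. The vectors of success probabilities of $T$-run classical models form a convex subset of $[0,1]^{\mathcal F}$. The minimax theorem, applied to its closure, gives one model that succeeds with probability at least $0.6$ on every $\rho$.

Run this model five times and take the pointwise median. At least three runs succeed with probability above $2/3$, and in that event the median has the required error. ∎

## Appendix C: Proofs of Theorems 3 and 4

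### 1. A second-order test for an information gap

Write $\Gamma(\tau\|\sigma)=\operatorname{tr}(\tau\sigma^{-1/2}\tau\sigma^{-1/2})$, with inverses taken on the support.

**Lemma 5.** *Let $\mathcal N_{\rm Q}$ have finite output dimension $d$. Let $\{p_z,\tau_z\}$ be a finite single-site ensemble, and let $\sigma$ be a state with $\sigma=\zeta\tau_z+(1-\zeta)\tau_z'$ for some $\zeta>0$ and states $\tau'_z$. Suppose that*

$$\mathbb E_z[\operatorname{tr}(F\tau_z^{\rm C})]^2\le\kappa\,[\operatorname{tr}(F\sigma^{\rm C})]^2\quad\text{for all }F\ge0,\tag{5}$$

$$\bar\Gamma:=\mathbb E_z\Gamma(\tau_z^{\rm Q}\|\sigma^{\rm Q})>\kappa.\tag{6}$$

*Then there is an information gap, witnessed by mixtures of products of the $\tau_z$ and $\tau'_z$.*

*Proof.* For $w\sim p^{\otimes k}$ and a uniform sign, consider

$$\sigma^{\otimes k}\pm\xi(\tau_w-\sigma^{\otimes k}),\qquad0<\xi\le\zeta^k.$$

These are states of the claimed form, and their average is $\sigma^{\otimes k}$.

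Inequality (5) tensorizes exactly as (3) did. Relative entropy is at most the $\chi^2$ divergence, so this ensemble has

$$I_{\rm C}\le\xi^2\sup_{\{F_y\}}\sum_y\frac{\mathbb E_w[\operatorname{tr}(F_y\tau_w^{\rm C})]^2}{\operatorname{tr}(F_y(\sigma^{\rm C})^{\otimes k})}\le\xi^2\kappa^k.$$

Let $\mathcal P$ be the pinching onto the eigenspaces of $\omega=(\sigma^{\rm Q})^{\otimes k}$. There are at most $(k+1)^d$ of them, so $\tau\le(k+1)^d\mathcal P(\tau)$ for every state $\tau$. Substituting this for one factor in $\Gamma$ gives

$$\Gamma(\tau\|\omega)\le(k+1)^d\operatorname{tr}(\mathcal P(\tau)^2\omega^{-1}).$$

Pinching does not increase $\chi_{\rm Q}$, and each pinched state commutes with $\omega$. Expanding the classical relative entropy to second order, and using multiplicativity of $\Gamma$, we obtain

$$\chi_{\rm Q}\ge\frac{\xi^2}2\left(\frac{\bar\Gamma^k}{(k+1)^d}-1\right)-\mathcal O_k(\xi^3).$$

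Taking $F=I$ in (5) shows $\kappa\ge1$. Choose $k$ large and then $\xi$ small to get $\chi_{\rm Q}>I_{\rm C}$. ∎

### 2. Exponential advantage below the threshold

*a. Qubits:* Take the six Pauli eigenstates with equal probability, $\sigma=I/2$ and $\zeta=1/2$. If $F=f_0I+\vec f\cdot\vec\sigma\ge0$, the left side of (5) equals $f_0^2+|\vec f|^2/3\le\frac43f_0^2$. So (5) holds with $\kappa=4/3$, while $\bar\Gamma=1+\lambda^2$. Lemma 5 and Theorem 1(a) apply when $\lambda^2>1/3$.

*b. Light:* Let $\gamma_s$ denote the centered complex Gaussian distribution with $\mathbb E|\alpha|^2=s$. For $u>-1/2$, define the Hermitian trace-class operator

$$\theta_u=\frac1{1+u}\left(\frac u{1+u}\right)^{\hat n},$$

where $\hat n$ is the photon number. Let $\theta_u(\alpha)$ be its displacement by $\alpha$. For $u\ge0$, $\theta_u$ is a thermal state with characteristic function $e^{-(u+1/2)|\cdot|^2}$. This formula extends to $u>-1/2$ by analyticity. Hence

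$$\mathbb E_{\alpha\sim\gamma_s}\theta_u(\alpha)=\theta_{u+s}.\tag{7}$$

For two modes, introduce $\hat a_\pm=(\hat a_1\pm\hat a_2)/\sqrt2$. The operator $\theta_u\otimes\theta_u$ depends only on the total photon number, so it has the same form in these modes. A common displacement $\alpha$ displaces only the $+$ mode, by $\sqrt2\alpha$. Therefore

$$\mathbb E_{\alpha\sim\gamma_s}\theta_u(\alpha)^{\otimes2}=(\theta_{u+2s})_+\otimes(\theta_u)_-.\tag{8}$$

Partition $\mathbb C$ into finitely many cells. Let $p_z$ be the $\gamma_s$-probability of cell $z$. Let $\tau_z$ and $m_z$ be the conditional means of $|\alpha\rangle\langle\alpha|$ and $\alpha$ in that cell. Take $\sigma=\theta_{2s}$. The densities obey $\gamma_s\le2\gamma_{2s}$, so the decomposition in Lemma 5 holds with $\zeta=\min_zp_z/2$ and classical states $\tau'_z$.

To check (5), combine (8) for $u=0$ with $\theta_0\le(1+2s)\theta_{2s}$:

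$$\mathbb E_{\alpha\sim\gamma_s}|\alpha\rangle\langle\alpha|^{\otimes2}\le(1+2s)\,\theta_{2s}\otimes\theta_{2s}.$$

The state $\mathcal N_{\rm C}(|\alpha\rangle\langle\alpha|)$ is the output of a quantum-limited amplifier of gain $\nu_{\rm C}+1$ on $|\alpha/\sqrt{v_{\rm C}}\rangle$. Use the last inequality with $s/v_{\rm C}$ in place of $s$, amplify both modes, and take the trace against $F\otimes F$. Jensen's inequality within each cell then gives (5) with

$$\kappa=1+2s/v_{\rm C}.$$

To check (6), note that $\sigma^{\rm Q}=\theta_{\nu'}$ with $\nu'=\nu_{\rm Q}+2\eta_{\rm Q}s$. Call its eigenvalues $\ell_j$. Append to $\mathcal N_{\rm Q}$ the channel that keeps photon numbers up to $J$ and replaces the rest by an orthogonal flag. This can only decrease $\chi_{\rm Q}$.

For a state $\tau$, the diagonal entries, including the flag, contribute at least $1$ to $\Gamma$ by Cauchy–Schwarz. Keeping also the first off-diagonals and using Cauchy–Schwarz again,

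$$\Gamma\ge1+2\sum_{j<J}\frac{|\tau_{j+1,j}|^2}{\sqrt{\ell_j\ell_{j+1}}}\ge1+\frac{2\big|\sum_{j<J}\sqrt{j+1}\,\tau_{j+1,j}\big|^2}{\sum_{j\ge0}(j+1)\sqrt{\ell_j\ell_{j+1}}}.$$

The denominator equals $\sqrt{\nu'(\nu'+1)}$. For $\tau=\tau_z^{\rm Q}$, the sum in the numerator tends to the mean amplitude $\sqrt{\eta_{\rm Q}}\,m_z$ as $J\to\infty$. Refining the partition brings $\mathbb E_z|m_z|^2$ arbitrarily close to $s$. Our lower bound on $\bar\Gamma$ thus approaches

$$1+\frac{2\eta_{\rm Q}s}{\sqrt{\nu'(\nu'+1)}}.$$

If $v_{\rm Q}<v_{\rm C}$, this exceeds $\kappa$ for small $s$. Lemma 5 and Theorem 1(a) give an exponential advantage on mixtures of products of classical states.

### 3. Classical simulation above the threshold

A *snapshot* is a Hermitian trace-class operator computed from the measurement outcome on one site. Given snapshots $\Delta_1,\dots,\Delta_m$ and a bounded Hermitian $B$ on $m$ sites, put $\hat B=\operatorname{tr}(B\,\Delta_1\otimes\dots\otimes\Delta_m)$.

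**Lemma 6.** *Suppose that, for every $\rho\in\mathcal F$, snapshots from $N_{\rm Q}$ classical runs satisfy $\mathbb E\hat B=\operatorname{tr}(B(\rho^{\rm Q})^{\otimes N_{\rm Q}})$ and $\mathbb E\hat B^2\le\|B\|^2$ for all $B$. Then a quantum model with error $\epsilon$ can be replaced by a classical model with error $2\epsilon$ and $N_{\rm C}=\mathcal O(N_{\rm Q}\log(2M/\epsilon))$.*

*Proof.* For each $x$ and each $u\in\epsilon\mathbb Z\cap[-3,3]$, let $B_{x,u}$ be the quantum model's POVM element for the event $h(x)\le u$. Its expectation is at least $2/3$ if $u\ge f_\rho(x)+\epsilon$, and at most $1/3$ if $u<f_\rho(x)-\epsilon$.

Median of means on $\mathcal O(\log(2M/\epsilon))$ batches of $N_{\rm Q}$ runs estimates all these expectations within $1/7$, with probability at least $2/3$. For each $x$, output the least $u$ whose estimate is at least $1/2$. It lies in $[f_\rho(x)-\epsilon,f_\rho(x)+2\epsilon]$. ∎

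*a. Light:* Suppose $v_{\rm Q}\ge v_{\rm C}$, so that $\nu:=\nu_{\rm Q}>0$. Put $g=\sqrt{\nu(\nu+1)}$ and $r=\sqrt{\nu/(\nu+1)}$. Then $\nu-g>-1/2$, and direct substitution gives

$$\theta_{\nu-g}=(1+r)(-r)^{\hat n},\qquad\theta_{\nu+g}=(1-r)r^{\hat n},\qquad\theta_\nu=(1-r^2)r^{2\hat n}.$$

On input $|\alpha\rangle$, rescaled heterodyne detection returns $\alpha$ plus noise distributed as $\gamma_{v_{\rm C}}$. Add independent Gaussian noise of variance $v_{\rm Q}-v_{\rm C}$ and multiply by $\sqrt{\eta_{\rm Q}}$. The result $y$ equals $\sqrt{\eta_{\rm Q}}\,\alpha$ plus noise distributed as $\gamma_g$. Define the snapshot $\Delta=\theta_{\nu-g}(y)$.

Let $\omega=\theta_\nu(\sqrt{\eta_{\rm Q}}\,\alpha)$ be the state the quantum model would receive. Equation (7) gives $\mathbb E\Delta=\omega$. For $\alpha=0$, Eq. (8) gives

$$\mathbb E\,\Delta\otimes\Delta=(\theta_{\nu+g})_+\otimes(\theta_{\nu-g})_-=(1-r^2)\,r^{\hat n_1+\hat n_2}(-1)^{\hat n_-}.$$

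The operator $(-1)^{\hat n_-}$ swaps the two modes. Displacing both modes, we obtain for every $\alpha$

$$\mathbb E\,\Delta\otimes\Delta=(\omega^{1/2}\otimes\omega^{1/2})\,\mathrm{SWAP}.\tag{9}$$

For a multimode coherent input the snapshots are independent, so both identities hold with $\omega$ the product output state. Thus $\mathbb E\hat B=\operatorname{tr}(B\omega)$, and

$$\mathbb E\hat B^2=\operatorname{tr}(B\omega^{1/2}B\omega^{1/2})\le\operatorname{tr}(B^2\omega)\le\|B\|^2.$$

The state $\rho^{\otimes N_{\rm Q}}$ is a mixture of coherent states. Averaging over this mixture verifies the hypothesis of Lemma 6 and completes the proof of Theorem 3. ∎

*b. Qubits:* Measure a uniformly random Pauli matrix $\sigma_i$, with outcome $b=\pm1$. The POVM elements are $F_{i,b}=(I+b\sigma_i)/6$. The snapshot $\Delta_{i,b}=(I+3\lambda b\sigma_i)/2$ satisfies

$$\sum_{i,b}\operatorname{tr}(F_{i,b}X)\Delta_{i,b}=\mathcal D_\lambda(X).$$

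Hence $\hat B$ is unbiased on all states, entangled or not.

With $\sigma_0=I$, define two $4\times4$ block matrices by

$$H_{jl}=\sum_{i,b}\operatorname{tr}(\sigma_j\Delta_{i,b})\operatorname{tr}(\sigma_l\Delta_{i,b})F_{i,b},\qquad G_{jl}=\mathcal D_\lambda(\sigma_j\sigma_l).$$

The matrix $H$ is positive semidefinite, and it agrees with $G$ in row and column $0$. For $j,l\ge1$ we have $H_{jl}=3\lambda^2\delta_{jl}I$, so

$$G_{jl}-H_{jl}=\lambda\sigma_j\sigma_l+(1-\lambda-3\lambda^2)\delta_{jl}I.$$

The block matrix $[\sigma_j\sigma_l]$ is positive semidefinite. If $\lambda\le(\sqrt{13}-1)/6$, then $\lambda+3\lambda^2\le1$. Hence $0\le H\le G$, and so $H^{\otimes m}\le G^{\otimes m}$.

Contract this inequality with the Pauli coefficients of $B$, and take the expectation in any $m$-qubit state $\omega$. This gives

$$\mathbb E\hat B^2\le\operatorname{tr}\big(\omega\,\mathcal D_\lambda^{\otimes m}(B^2)\big)\le\|B\|^2.$$

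Lemma 6 completes the proof of Theorem 4. ∎

## Appendix D: Proof of Theorem 5

### 1. Task description

Choose $\delta\in(0,1/2)$ with binary entropy $\eta^2/16$ bits. Let $C\subseteq\mathbb F_2^n$ be generated by a uniformly random $r\times n$ matrix, with $r=\lfloor\eta^2n/8\rfloor$. With probability $1-o(1)$, the following hold.

1. Every nonzero word of $C^\perp$ has weight above $\delta n$. The expected number of violations is at most $2^{\eta^2n/16-r}$.
2. $C$ has no word of weight one. The expected number is at most $n2^{r-n}$.
3. A random set containing each position independently with probability $\eta^2/2$ selects columns of rank $r$ with probability at least $1/2$. Indeed, such a set has size at least $\eta^2n/4$ with probability $1-o(1)$, and its columns then fail to have rank $r$ with probability at most $2^{r-\eta^2n/4}$. Markov's inequality gives the claim.

Fix such a code, known to both models. Take $d=2^k$ minimal with $d/(d^2-1)\le\delta/(2e)$, so that $k=\mathcal O(\log(2/\eta))$.

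Label the $k$-qubit Pauli operators by $\mathbb F_2^{2k}$. For nonzero labels $a=(a_1,\dots,a_n)$ and $s\in\mathbb F_2^n$, define

$$\rho_{a,s}=\mathbb E_{c\in C}\bigotimes_{i=1}^n\frac{I+(-1)^{c_i+s_i}P_{a_i}}d=\frac1{d^n}\sum_{u\in C^\perp}(-1)^{u\cdot s}P_a^u,$$

where $P_a^u=\bigotimes_iP_{a_i}^{u_i}$. A Pauli operator has expectation $(-1)^{u\cdot s}$ if it equals $P_a^u$ for some $u\in C^\perp$, and $0$ otherwise. Given $a$ and $s+C$, this value is computable in polynomial time.

### 2. Sample complexity of a quantum ML algorithm

Let $S$ contain each position independently with probability at least $\eta^2$. Then every fixed $w\notin C$ satisfies

$$\Pr\big[w|_S\notin C|_S\big]\ge\eta^2/4.\tag{10}$$

To see this, couple $S$ so that it contains two independent random sets of density $\eta^2/2$. By property 3, with probability at least $1/2$ at most one codeword agrees with $w$ on the first set. Such a codeword differs from $w$ in some position, and that position lies in the second set with probability $\eta^2/2$.

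*Finding $a$.* Take two copies, and measure in the Bell basis each register that survives in both. The Bell state with label $y\in\mathbb F_2^{2k}$ is an eigenvector of $P_{a_i}\otimes P_{a_i}$ with eigenvalue $(-1)^{\phi_i(y)}$. Here $\phi_i$ is affine, and its linear part is the symplectic form $[a_i,\cdot]$.

Imagine that outcomes $y_i$ are generated at all positions but revealed only on the surviving set $S$. Given the codewords $c,c'$ of the two copies, the $y_i$ are independent and uniform subject to $\phi_i(y_i)=c_i+c_i'$.

Treat a tuple $\psi=(\psi_1,\dots,\psi_n)$ of affine functions as $(2k+1)n$ unknown bits. Each pair of copies imposes the linear condition

$$(\psi_i(y_i))_{i\in S}\in C|_S,$$

which $\phi$ always satisfies.

Suppose the linear part of some $\psi_i$ is neither $0$ nor $[a_i,\cdot]$. Then $\psi_i(y_i)$ is a uniform bit, independent of the other positions. By property 2, the full word lies outside $C$ with probability at least $1/2$. By (10), each pair rejects $\psi$ with probability at least $\eta^2/8$.

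A union bound shows that $\mathcal O(kn/\eta^2)$ pairs reject all such $\psi$ with probability at least $0.9$. The linear parts at position $i$ of the remaining solutions are then exactly $0$ and $[a_i,\cdot]$. Gaussian elimination recovers $a$.

*Finding $s+C$.* On a fresh copy, measure $P_{a_i}$ on each surviving register. This reveals $(c+s)|_S$. Impose on an unknown $s'$ the affine condition $(c+s+s')|_S\in C|_S$. Every $s'\in s+C$ satisfies it. By (10) and a union bound, $\mathcal O(n/\eta^2)$ copies reject every other $s'$ with probability at least $0.9$. Gaussian elimination recovers $s+C$.

### 3. Sample complexity lower bound for any classical ML algorithm

Draw $a$ and $s$ uniformly, and fix a unit vector $|\varphi\rangle$. Averaging over $s$ removes all cross terms, so

$$\mathbb E_{a,s}\big(d^n\langle\varphi|\rho_{a,s}|\varphi\rangle-1\big)^2=\sum_{u\in C^\perp\setminus\{0\}}\mathbb E_a\langle\varphi|P_a^u|\varphi\rangle^2.$$

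The squared expectations of all Pauli operators on $j$ registers sum to at most $d^j$. A word $u$ of weight $j$ therefore contributes at most $(d/(d^2-1))^j$. By property 1 and $\binom nj\le(en/j)^j$, the sum is at most

$$\sum_{j>\delta n}\binom nj\left(\frac\delta{2e}\right)^j\le\sum_{j>\delta n}2^{-j}\le2^{1-\delta n}.$$

Refine any POVM into rank-one elements and apply Cauchy–Schwarz. The hypothesis of Lemma 4 follows, with $\omega_0=I/d^n$ and $\gamma=2^{(1-\delta n)/2}$.

The targets take values in $\{0,\pm1\}$, so a fixed output $h$ is within $1/3$ of at most one target function. Given $a$, different cosets $s+C$ give different targets. Each target therefore has probability at most $1/|C^\perp|\le2^{r-n}$. Lemma 4 now gives $2/3\le2^{r-n}+\gamma N_{\rm C}$, and hence $N_{\rm C}=2^{\Omega(n)}$. ∎
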